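# Measure Multipliers and the Limits of Learning in Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Multistage convex stochastic programs with almost sure constraints are considered when the distribution is known only through independent sample paths. The data are continuous on a cube, the decisions range over compact convex sets, and some continuous recourse function is strictly feasible on the whole cube. The least asymptotic regret that an asymptotically feasible method can guarantee over all distributions is determined exactly. It is the largest amount by which the dual problem in measure multipliers exceeds the dual problem in summable multipliers. For estimation of the optimal value, the least asymptotic error is half this amount. Consequently, a constraint system admits a universally consistent method for every cost function if and only if recourse is relatively complete for the decisions taken after the first observation. Criteria are also given for consistency on a class of distributions; they are always sufficient, and necessary under domination hypotheses. One method is consistent for all laminary distributions and all Hölder densities. If the gap is positive and no decision precedes the first observation, no method is consistent for all continuous densities.

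## 1. Introduction

The distribution in a stochastic programming problem is seldom given. What is usually available is a record of past realizations, and the first question is whether the problem can be solved in the limit as this record grows. We answer this question for strictly feasible convex multistage problems with bounded, continuous data.

An initial decision $x_0\in X_0$ is made. Then, for $k=1,\dots,N$, a vector $\xi_k\in[0,1]^{\nu_k}$, $\nu_k\ge1$, is observed and a decision $x_k\in X_k\subset R^{d_k}$ is made. Any $d_k$ may be zero; $d_0=0$ means that there is no initial decision. Put

$$\Xi=[0,1]^{\nu_1}\times\cdots\times[0,1]^{\nu_N}=[0,1]^\nu,\qquad X=X_0\times\cdots\times X_N,$$

and write $\xi^k=(\xi_1,\dots,\xi_k)$, $x^k=(x_0,\dots,x_k)$. A *recourse function* is a Borel function $x:\Xi\to X$ of the form

$$x(\xi)=(x_0,x_1(\xi^1),\dots,x_N(\xi^N)).$$

Let $\mathscr N$ be the set of these functions and $\mathscr N_c$ the set of continuous ones. The cost is $f_0(\xi,x)$, and the constraints are $f_i(\xi,x)\le0$, $i=1,\dots,m$. We write $f=\max_{i\ge1}f_i$ and assume throughout that

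(a) *each $X_k$ is compact and convex with nonempty interior;*

(b) *each $f_i$, $i=0,\dots,m$, is continuous on $\Xi\times X$ and convex in $x$;*

(c) *there are $\tilde x\in\mathscr N_c$ and $\kappa>0$ with $f(\xi,\tilde x(\xi))\le-\kappa$ for all $\xi\in\Xi$.*

Condition (c) is the form that strict feasibility takes when the support is unknown. It does not say that every decision which looks feasible at one stage can be continued at the next.

For a Borel probability measure $\sigma$ on $\Xi$, let

$$\Phi_\sigma(x)=\int f_0(\xi,x(\xi))\,\sigma(d\xi),\qquad \Psi_\sigma(x)=\int f^+(\xi,x(\xi))\,\sigma(d\xi),\tag{1.1}$$

where $f^+=\max(f,0)$. We call $x$ *feasible for* $\sigma$ if $\Psi_\sigma(x)=0$. The problem to be solved is

$$\text{minimize }\Phi_\sigma(x)\text{ over all }x\in\mathscr N\text{ feasible for }\sigma,\tag{P$_\infty$}$$

and its value is denoted by $v(\sigma)$. The same problem over $\mathscr N_c$ is called $(\mathrm P_c)$, and its value is $\bar v(\sigma)\ge v(\sigma)$.

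Rockafellar and Wets [1, 2] proved that $v(\sigma)=\bar v(\sigma)$ when $\sigma$ is *laminary*. Roughly, this means that the sections of the support vary continuously with the history and are almost surely filled out by the conditional distributions. Product measures are examples. In that case they obtained Lagrange multipliers in the form of measures. Their other route to multipliers [3, 4] puts a condition on the constraints instead, namely *relatively complete recourse*. We shall see that these notions also govern what can be learned from data.

With a single observation, consistency of the sample problem is classical; see [5], and [6] for almost sure constraints in infinite dimensions. With several observations, the adapted empirical measure of Backhoff, Bartl, Beiglböck and Wiesel [7] converges for every distribution on a cube. This settles problems whose constraints do not involve $\xi$. Other results assume continuity of conditional quantities [8], or treat feasibility under stagewise independence [9]. The difficulty of enforcing constraints conditionally on an observation is discussed in [10].

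The closest work is that of Bertsimas, Shtern and Sturt [11]. For multistage linear problems without relatively complete recourse, they confine the limit points of a robust sample method between two bounds, which may differ. Such a result leaves open whether a better method would always converge to the right value.

We show that in general none does, and we compute the unavoidable loss. Consider, for example, the problem of choosing a capacity after a signal $\xi_1$ so as to cover a demand $\xi_2$:

$$\text{minimize }E\,x_1(\xi_1)\quad\text{subject to}\quad x_1(\xi_1)\ge\xi_2\text{ almost surely},\quad 0\le x_1\le2.\tag{1.2}$$

The rule $x_1\equiv1$ is always feasible. Take any method whose probability of violating the constraint tends to zero under every distribution, and any $\epsilon>0$. We shall find *one fixed continuous density* for which the optimal value is at most $\epsilon$, while the expected cost of the method has upper limit at least $1-\epsilon$. In the worst case, unlimited data are worth nothing here.

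Several of our tools are familiar. The use of Baire category to exclude consistent estimates belongs to the line of work of Le Cam and Schwartz [12]. Covering by countably many closed sets is the criterion of Dembo and Peres [13] for hypothesis testing. Our upper bounds use empirical minimization over growing families of decision rules (compare [11, 14]) and identification by enumeration [15]. The new points are the exact value of the loss, its identification with a gap between two dual problems, and the necessity statements. No claim is made about computational efficiency or rates of convergence.

## 2. Dual Problems and Sampling Methods

For finite nonnegative Borel measures $p=(p_1,\dots,p_m)$ carried by the support of $\sigma$, the Lagrangian of [1] is

$$L_\sigma(x,p)=\Phi_\sigma(x)+\sum_{i=1}^m\int f_i(\xi,x(\xi))\,p_i(d\xi).$$

The dual problem is

$$\text{maximize }\inf_{x\in\mathscr N}L_\sigma(x,p)\text{ over all such }p,\tag{D}$$

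and $(\mathrm D_1)$ is its restriction to measures absolutely continuous with respect to $\sigma$. Proposition 1 will show that $\max(\mathrm D)=\bar v(\sigma)$ and $\sup(\mathrm D_1)=v(\sigma)$ for every $\sigma$. Thus

$$\Gamma=\sup_\sigma\,[\max(\mathrm D)-\sup(\mathrm D_1)]=\sup_\sigma\,[\bar v(\sigma)-v(\sigma)]\tag{2.1}$$

is the most that singular multipliers can add to the dual value.

A second quantity involves only finite scenario trees. Let

$$D(\xi)=\{x\in X\mid f(\xi,x)\le0\},\qquad D_k(\xi)=\{x^k\mid x\in D(\xi)\}.$$

For a finite set $G\subset\Xi$ and a probability measure $\pi$ carried by $G$, define

$$U(\pi,G)=\min\{\Phi_\pi(x)\mid x\in\mathscr N,\ x(g)\in D(g)\text{ for all }g\in G\},$$

$$W(\pi,G)=\min\{\Phi_\pi(x)\mid x\in\mathscr N,\ \Psi_\pi(x)=0,\ x_0\in D_0(g)\text{ for all }g\in G\},$$

$$\Delta=\sup_{\pi,G}\,[U(\pi,G)-W(\pi,G)].\tag{2.2}$$

In $U$, the scenarios of probability zero induce constraints on all decisions. In $W$, they do so only on the initial decision, one scenario at a time.

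Now let $S_n$ be a sample of $n$ independent paths with distribution $\sigma$. A *method* is a sequence of Borel functions $\hat x_n(S_n,\xi)$ such that $\hat x_n=\hat x_n(S_n,\cdot)\in\mathscr N$ for every sample. It is *asymptotically feasible under* $\sigma$ if

$$E\,\sigma\{\xi\mid f(\xi,\hat x_n(\xi))>0\}\to0,$$

the expectation being over the sample. It is *consistent under* $\sigma$ if, in addition, $E\,\Phi_\sigma(\hat x_n)\to v(\sigma)$. It is *reliable* if it is asymptotically feasible under every $\sigma$. An *estimator* is a sequence of real Borel functions $T_n(S_n)$. Put

$$R^*=\inf_{\text{reliable methods}}\ \sup_\sigma\ \limsup_{n\to\infty}\,[E\,\Phi_\sigma(\hat x_n)-v(\sigma)],$$

$$E^*=\inf_{\text{estimators}}\ \sup_\sigma\ \limsup_{n\to\infty}\,E\,|T_n-v(\sigma)|.$$

In both definitions the distribution stays fixed while $n\to\infty$. No uniformity in $\sigma$ is demanded.

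**Theorem 1.** *Under* (a), (b) *and* (c),

$$R^*=2E^*=\Gamma=\Delta,\tag{2.3}$$

*and the infima defining $R^*$ and $E^*$ are attained. These two numbers do not change if $\sigma$ is restricted, everywhere in their definitions, to distributions with bounded Lebesgue densities. If $d_0=0$, it may even be restricted to continuous densities.*

The relevant condition on the constraints is the following.

(R) *If $1\le k<N$, $\xi^k=\xi'^k$, $x\in D(\xi)$ and $x_0\in D_0(\xi')$, then $x^k\in D_k(\xi')$.*

For $d_0=0$ this says that $D_k(\xi)$ depends only on $\xi^k$, which is relatively complete recourse in the nonanticipative form of [4]. In general it exempts the initial decision from that requirement. It is vacuous for $N=1$.

**Corollary.** *Under* (a), (b) *and* (c), *the following are equivalent:*

(i) *some method is consistent under every $\sigma$;*

(ii) *some estimator converges in probability to $v(\sigma)$ under every $\sigma$;*

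(iii) $\max(\mathrm D)=\sup(\mathrm D_1)$ *for every $\sigma$.*

*They hold for every cost $f_0$ satisfying* (b) *if and only if* (R) *holds. If* (R) *fails, they fail for a cost that is linear in $x$ and independent of $\xi$.*

When $\Gamma>0$, something must be assumed about $\sigma$. The next two theorems describe what is needed. A *closed* set of distributions will mean one closed under weak convergence of probability measures on $\Xi$.

**Theorem 2.** *Assume* (a), (b) *and* (c), *and let $\mathscr P$ be a set of distributions. Suppose that*

(C) *for every rational $b$, the set $\{\sigma\in\mathscr P\mid v(\sigma)<b\}$ is covered by countably many closed sets on each of which $v\le b$.*

*Then some reliable method is consistent under every $\sigma\in\mathscr P$. The converse holds if the members of $\mathscr P$ have square-integrable densities with respect to one probability measure $\mu$.*

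*Condition* (C) *is preserved by countable unions. It holds for $\{\sigma\mid v(\sigma)=\bar v(\sigma)\}$ and for every set compact in total variation. In particular, one reliable method is consistent for all laminary distributions and all Hölder continuous densities.*

One may ask that the constraints be met exactly, and not just with a small probability of violation. Call $\mathscr P$ *exactly learnable* if, for every $\epsilon>0$, some method has the following property: under each $\sigma\in\mathscr P$, with probability tending to one, $\hat x_n$ is feasible for $\sigma$ and $\Phi_\sigma(\hat x_n)\le v(\sigma)+\epsilon$.

A *feature map* $\varphi$ consists of Borel functions $\varphi_k(\xi^k)$, $k=1,\dots,N$, with values in the Hilbert cube. A recourse function is *$\varphi$-continuous* if each $x_k$ is a continuous function of $(\xi^k,\varphi_k(\xi^k))$. Let $\bar v_\varphi(\sigma)$ be the infimum of $\Phi_\sigma$ over the $\varphi$-continuous functions feasible for $\sigma$.

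**Theorem 3.** *Assume* (a), (b) *and* (c). *If there is a feature map with $\bar v_\varphi=v$ on $\mathscr P$, then $\mathscr P$ is exactly learnable. In particular, the class of all laminary distributions is exactly learnable. The converse of the first assertion holds if the members of $\mathscr P$ are absolutely continuous with respect to one probability measure $\mu$.*

For dominated classes, then, exact learning is possible precisely when the approximation theorem of [1] holds after a recoding of the observations that is common to the whole class.

## 3. Proof of the Main Result

Let $B>0$ bound $|f_0|$ and $|f|$ on $\Xi\times X$. We write $\|\sigma-\sigma'\|=\sup_A|\sigma(A)-\sigma'(A)|$, so that

$$|\Phi_\sigma(x)-\Phi_{\sigma'}(x)|\le2B\|\sigma-\sigma'\|.$$

Four elementary facts will be used repeatedly.

*Repair.* Given $\delta\ge0$, replace $z\in X$ at the point $\xi$ by

$$(1-t)z+t\tilde x(\xi),\qquad t=\delta/(\delta+\kappa).\tag{3.1}$$

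The new vector lies in $D(\xi)$ if $f(\xi,z)\le\delta$. In any case the cost rises by at most $2B\delta/\kappa$. The operation maps $\mathscr N$ and $\mathscr N_c$ into themselves, and vectors with the same initial block continue to have the same initial block.

*Lusin approximation.* Given $x\in\mathscr N$, a finite measure on $\Xi$ and $\delta>0$, there is $y\in\mathscr N_c$ with $y_0=x_0$ and $y=x$ outside a set of measure less than $\delta$. To see this, apply the theorems of Lusin and Tietze to each $x_k(\xi^k)$ and project onto $X_k$.

*A dense sequence.* Fix $y^{(1)}=\tilde x,y^{(2)},\dots$, uniformly dense in $\mathscr N_c$. For every $\sigma$,

$$\bar v(\sigma)=\inf\{\Phi_\sigma(y^{(i)})\mid y^{(i)}\text{ is feasible for }\sigma\}.\tag{3.2}$$

Indeed, (3.1) with a small $\delta>0$ gives a feasible function a uniform margin in the constraints. All uniformly close functions are then feasible too.

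*Continuity of sample averages.* For a bounded Borel function $H$ of $n$ paths, $\int H\,d\sigma^{\otimes n}$ is continuous in $\sigma$ for total variation. It also converges along any sequence of distributions whose densities converge weakly in some $\mathscr L^2(\mu)$. For in that case the tensor powers of the densities are bounded in $\mathscr L^2(\mu^{\otimes n})$, and they converge weakly, as one sees by testing against products.

**Proposition 1.** *Let $\sigma$ be any distribution.*

(i) *If $x^{(n)}\in\mathscr N$ and $\Psi_\sigma(x^{(n)})\to0$, then $\liminf\Phi_\sigma(x^{(n)})\ge v(\sigma)$. The minimum in $(\mathrm P_\infty)$ is attained.*

(ii) *If a method is asymptotically feasible under $\sigma$, then $\liminf E\,\Phi_\sigma(\hat x_n)\ge v(\sigma)$.*

(iii) $\sup(\mathrm D_1)=v(\sigma)$ *and* $\max(\mathrm D)=\bar v(\sigma)$.

*Proof.* Pass to a subsequence along which the costs tend to their lower limit and $x^{(n)}$ converges weakly in $\mathscr L^2(\sigma)$. By Mazur's lemma, suitable convex combinations of its tails converge almost surely. Define each block of the limit to be a fixed point of $X_k$ wherever that block fails to converge. This gives an element of $\mathscr N$. By convexity and dominated convergence it is feasible, and its cost is at most the lower limit. This proves (i).

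For (ii), apply (i) to the averages $x^{(n)}(\xi)=E\,\hat x_n(S_n,\xi)$ and use Jensen's inequality.

In (iii), the inequality $\sup(\mathrm D_1)\le v(\sigma)$ is weak duality. For the reverse, note that $\Phi_\sigma+j\Psi_\sigma$ is the maximum of $L_\sigma(\cdot,p)$ over those $p$ whose densities with respect to $\sigma$ have sum at most $j$. The equivalence classes of recourse functions form a weakly compact convex subset of $\mathscr L^2(\sigma)$. On it $L_\sigma(\cdot,p)$ is convex and weakly lower semicontinuous. Fan's minimax theorem [16] gives

$$\min_{x\in\mathscr N}\,[\Phi_\sigma(x)+j\Psi_\sigma(x)]\le\sup(\mathrm D_1).$$

Comparison with $\tilde x$ shows that the minimizers have $\Psi_\sigma\le2B/j$. Letting $j\to\infty$ and using (i), we get $v(\sigma)\le\sup(\mathrm D_1)$.

Finally, [1, Proposition 3] states that strict feasibility of $(\mathrm P_c)$ implies

$$\inf(\mathrm P_c)=\max_p\,\inf_{x\in\mathscr N_c}L_\sigma(x,p).$$

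Laminarity is not assumed there. An initial decision corresponds in [1] to a constant first observation, and continuous recourse functions on the support extend to $\Xi$ block by block. Lusin approximation for the measure $\sigma+\sum p_i$ allows $\mathscr N_c$ to be replaced by $\mathscr N$ in the inner infimum. ∎

The next proposition supplies the upper bounds in Theorems 1 and 2.

**Proposition 2.** *Let $Y_1\subset Y_2\subset\cdots$ be finite subsets of $\mathscr N$ with $\tilde x\in Y_1$, and put*

$$w(\sigma)=\limsup_{j\to\infty}\ \min_{y\in Y_j}\,[\Phi_\sigma(y)+j\Psi_\sigma(y)].$$

*There are a reliable method and an estimator with $|T_n|\le B$ such that, for every $\sigma$, almost surely all limit points of $T_n$ and of $\Phi_\sigma(\hat x_n)$ lie in $[v(\sigma),w(\sigma)]$.*

*Proof.* Let $j=j(n)\to\infty$ so slowly that, for large $n$,

$$2|Y_j|\exp\left(-\frac{n}{2j^2(1+j)^2B^2}\right)\le n^{-2}.$$

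Let $T_n$ be the minimum over $y\in Y_j$ of the sample mean of $f_0(\xi,y(\xi))+jf^+(\xi,y(\xi))$. Let $z_n$ be the first minimizer in a fixed ordering of $Y_j$. Since $\tilde x\in Y_j$, we have $|T_n|\le B$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all these sample means are eventually within $1/j$ of their expectations. Then

$$\Phi_\sigma(z_n)+j\Psi_\sigma(z_n)-\frac1j\ \le\ T_n\ \le\ \min_{y\in Y_j}\,[\Phi_\sigma(y)+j\Psi_\sigma(y)]+\frac1j.\tag{3.3}$$

In particular $\Psi_\sigma(z_n)\le(2B+1)/j$. Proposition 1(i) and (3.3) now give the assertion about $T_n$.

Let $\hat x_n$ be the repair of $z_n$ with $\delta=j^{-1/2}$. By Markov's inequality, it eventually violates the constraints on a set of $\sigma$-measure at most $(2B+1)j^{-1/2}$. Its cost exceeds that of $z_n$ by at most $2B\delta/\kappa$. The remaining assertions follow from (3.3), Proposition 1(i) and bounded convergence. ∎

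We next show that any gap can be reproduced on a finite tree.

**Proposition 3.** $\Gamma\le\Delta$.

*Proof.* Fix $\sigma$, an optimal solution $\bar x$ of $(\mathrm P_\infty)$, and $\delta\in(0,\frac12)$. Choose $y\in\mathscr N_c$ with $y_0=\bar x_0$ and a Borel set $A$ with $\sigma(A)>1-\delta$ such that

$$y(\xi)=\bar x(\xi)\in D(\xi)\qquad\text{for }\xi\in A.$$

Let $1/h$ be a positive integer. For each point $g$ of the grid of mesh $h$ in $\Xi$, set

$$w_g(\xi)=\prod_{l=1}^{\nu}\bigl(1-|\xi_{(l)}-g_{(l)}|/h\bigr)^+,\qquad \pi_h(g)=\int w_g\,d\sigma,$$

where $\xi_{(l)}$ denotes the $l$th scalar coordinate. The functions $w_g$ sum to one, and $\pi_h\to\sigma$ weakly as $h\to0$.

Let $G$ be the support of $\pi_h$. Let $G_0$ consist of those $g\in G$ for which $w_g$ is positive somewhere on $A$, and let $\pi$ be $\pi_h$ conditioned on $G_0$. Since $\pi_h(G_0)\ge\sigma(A)$, we have $\|\pi-\pi_h\|\le\delta$. Below, $o(1)$ refers to $h\to0$ and is uniform over the grid.

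Each $g\in G_0$ is within $h$ of $A$ in the maximum norm, so $f(g,y(g))\le o(1)$. For each $g\in G$ the set $\{w_g>0\}$ has positive measure. It therefore contains a point $\xi$ with $\bar x(\xi)\in D(\xi)$. The vector $z_g=\bar x(\xi)$ has initial block $y_0$ and satisfies $f(g,z_g)\le o(1)$.

Repair $y$, and each $z_g$ at the point $g$, with the same parameter. The repaired $y$ is then admissible in the definition of $W(\pi,G)$. Consequently

$$W(\pi,G)\le\Phi_\pi(y)+o(1)\le\Phi_\sigma(y)+2B\delta+o(1)\le v(\sigma)+4B\delta+o(1).\tag{3.4}$$

Now let $z\in\mathscr N$ attain $U(\pi,G)$, and put

$$x(\xi)=\sum_g w_g(\xi)z(g),$$

the sum being over the whole grid. In the $k$th block, the factors belonging to stages after $k$ sum to one. Thus $x\in\mathscr N_c$.

If $\xi$ lies in the support of $\sigma$ and $w_g(\xi)>0$, then $g\in G$. Convexity and uniform continuity therefore give $f(\xi,x(\xi))\le o(1)$ on that support. They also give $\Phi_\sigma(x)\le\Phi_{\pi_h}(z)+o(1)$. After repair we obtain

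$$\bar v(\sigma)\le U(\pi,G)+2B\delta+o(1).\tag{3.5}$$

By (3.4) and (3.5), $\bar v(\sigma)-v(\sigma)\le\Delta+6B\delta$, and $\delta$ is arbitrary. ∎

It remains to turn a gap on a finite tree into a statistical obstruction. The idea is to attach an irrelevant label to the first observation. If rare scenarios can occur under every label, they constrain every decision. If they occur only under a small set of labels, they cost almost nothing. A finite sample cannot tell these cases apart when that set is finely dispersed.

**Proposition 4.** *Let $\pi$ be carried by the finite set $G$, let $\epsilon>0$, and put*

$$a=W(\pi,G)+\epsilon,\qquad b=U(\pi,G)-\epsilon.$$

*Let $\mathscr Q$ be the set of distributions with bounded densities. If $d_0=0$, it may instead be the set of distributions with continuous densities.*

(i) *If a method is asymptotically feasible under every member of $\mathscr Q$, then some $\sigma\in\mathscr Q$ satisfies $v(\sigma)\le a$ and $\limsup E\,\Phi_\sigma(\hat x_n)\ge b$.*

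(ii) *If $\limsup E|T_n-v(\sigma)|\le e$ for every $\sigma\in\mathscr Q$, then $2e\ge b-a$.*

*Proof. Step 1: A family of distributions.* Let $u\in[0,1]^\nu$ have the density

$$\beta(u)=\prod_l6u_{(l)}(1-u_{(l)}).$$

Let $\theta$ be the first scalar coordinate of $u$, and let $\lambda$ be its distribution. For a Borel function $Q$ from $[0,1]$ to the probability measures on $G$, draw $g$, given $u$, according to $Q(\theta)$. Let $\sigma_Q$ be the distribution of

$$\xi=(1-r)g+ru.$$

Take $r>0$ so small that, at each stage, different values of $g_k$ give disjoint boxes $(1-r)g_k+r[0,1]^{\nu_k}$. Then $\xi_k$ determines $g_k$ and $u_k$. In particular, $\theta$ is known after the first observation.

For fixed $r$, the densities of the $\sigma_Q$ are uniformly bounded and depend linearly on $Q$. They are continuous when $Q$ is continuous, because $\beta$ vanishes on the boundary of the cube. Moreover,

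$$\|\sigma_Q-\sigma_{Q'}\|=\int\|Q(\theta)-Q'(\theta)\|\,\lambda(d\theta).\tag{3.6}$$

Fix $\delta\in(0,\frac12)$. In the next two steps, $o(1)$ refers to $r\to0$ and is uniform in $Q$.

*Step 2: Distributions of high value.* Call $Q$ *high* if $Q(\theta)$ charges every point of $G$ for almost every $\theta$, and

$$\int\|Q(\theta)-\pi\|\,\lambda(d\theta)\le2\delta.$$

Let $x$ be feasible for such a $\sigma_Q$. For every $g\in G$, the constraints then hold at $(1-r)g+ru$ for almost every $u$. The function

$$z(g)=\int x((1-r)g+ru)\,\beta(u)\,du,\qquad g\in\Xi,$$

belongs to $\mathscr N$. By Jensen's inequality, $f(g,z(g))\le o(1)$ on $G$. Jensen's inequality and (3.6), applied with $Q'\equiv\pi$, also give

$$\Phi_\pi(z)\le\Phi_{\sigma_Q}(x)+4B\delta+o(1).$$

Repairing $z$, we obtain

$$v(\sigma_Q)\ge U(\pi,G)-4B\delta-o(1)\qquad\text{for high }Q.\tag{3.7}$$

*Step 3: A complete space of distributions of low value.* Let $M$ consist of the functions $Q$, modulo null sets, such that

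$$Q(\theta)\in\{\pi\}\cup\{\delta_g\mid g\in G\},\qquad\lambda\{Q\ne\pi\}\le\delta,$$

where $\delta_g$ is the unit mass at $g$. Under the metric (3.6), $M$ is nonempty and complete.

Let $y$ attain $W(\pi,G)$. For each $g\in G$, choose $z_g\in D(g)$ with initial block $y_0$. Given $Q\in M$, make the initial decision $y_0$, and read $\theta$ from the first observation.

If $Q(\theta)=\pi$, follow $y$, reading $g_k$ from $\xi_k$ at each stage. Otherwise $Q(\theta)=\delta_g$ for a known $g$, and we follow $z_g$. This rule is nonanticipative and violates the constraints by at most $o(1)$ almost surely. After repair it gives

$$v(\sigma_Q)\le W(\pi,G)+2B\delta+o(1)\qquad\text{for }Q\in M.\tag{3.8}$$

For continuous densities, with $d_0=0$, we use a different space. Let $\pi_1$ be the uniform distribution on $G$. Take $M$ to be the set of continuous functions $\eta$ on $[0,1]$ with

$$0\le\eta\le\delta,\qquad\lambda\{\eta>0\}\le\delta,$$

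and associate with $\eta$ the function $Q=(1-\eta)\pi+\eta\pi_1$. This space is complete in the uniform metric, and convergence in it implies convergence in (3.6). Here (3.8) follows by using $y$ when $\eta(\theta)=0$ and $\tilde x$ otherwise. The switch is permitted because there is no initial decision.

Now fix $\delta$ and $r$ so that $v\le a$ on $M$ and $v\ge b$ for all high $Q$.

*Step 4: Approximation of high distributions.* We claim that every nonempty open subset $O$ of $M$ contains a sequence converging weakly in $\mathscr L^2(\lambda)$ to a high $Q'$. For the second space, $Q'$ will be continuous.

In the first space, choose $Q\in O$ with $\lambda\{Q\ne\pi\}<\delta$. This can be arranged by changing any member of $O$ on a small set. Let $t>0$ be small, and divide $[0,1]$ into $j$ equal intervals. In each interval choose disjoint subintervals, one for each $g\in G$, each carrying the fraction $t/|G|$ of the $\lambda$-measure of that interval.

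Define $Q_j$ to be $\delta_g$ on the subintervals assigned to $g$, and $Q$ elsewhere. For sufficiently small $t$, all the $Q_j$ belong to $O$. They converge weakly to $Q'=(1-t)Q+t\pi_1$, which is high.

In the second space, replace a member $\eta$ of $O$ by $(\eta-t)^+$, with $t>0$ small. Then $\eta\le\delta-t$ and $\lambda\{\eta>0\}<\delta$. The strict inequality holds because the original function vanishes somewhere. Hence, unless it was identically zero, it took values in $(0,t)$ on an open set.

Choose a nonzero continuous function $\psi$ of period one with $0\le\psi\le t$. Require it to be positive on a fraction of its period smaller than $\delta-\lambda\{\eta>0\}$. For small $t$ and large $j$, the functions

$$\eta_j(\theta)=\eta(\theta)+\psi(j\theta)$$

belong to $O$. They converge weakly to $\eta+\int_0^1\psi$, which is continuous, positive and at most $\delta$. The corresponding $Q'$ is high, and the claim is proved.

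*Step 5: Category.* Suppose that each $c_n(\sigma)$ is the expectation of a bounded Borel function of finitely many independent paths. Suppose also that $\liminf c_n(\sigma_{Q'})\ge c$ for all high $Q'$ with $\sigma_{Q'}\in\mathscr Q$. The sets

$$O_l=\{Q\in M\mid c_n(\sigma_Q)>c-1/l\text{ for some }n\ge l\}$$

are open, by continuity in total variation.

They are also dense. Given a nonempty open set, take $Q_j$ and $Q'$ from Step 4, and choose $n\ge l$ with $c_n(\sigma_{Q'})>c-1/l$. The densities of $\sigma_{Q_j}$ converge weakly in $\mathscr L^2$ to that of $\sigma_{Q'}$. Hence $Q_j\in O_l$ for large $j$.

By Baire's theorem, some $Q\in M$ belongs to every $O_l$. For $\sigma=\sigma_Q$ we then have

$$v(\sigma)\le a,\qquad\limsup c_n(\sigma)\ge c.\tag{3.9}$$

For (i), take $c_n(\sigma)=E\,\Phi_\sigma(\hat x_n)$, which is an expectation over $n+1$ paths. Proposition 1(ii) permits $c=b$.

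For (ii), truncate $T_n$ to $[-B,B]$, which does not increase its error. Take $c_n(\sigma)=E\,T_n$ and $c=b-e$. Then (3.9) gives $b-e\le v(\sigma)+e\le a+e$. ∎

*Proof of Theorem 1.* Propositions 3 and 4 give

$$\Gamma\le\Delta\le\min(R^*,2E^*),$$

also for the restricted classes named in the theorem.

Apply Proposition 2 with $Y_j=\{y^{(1)},\dots,y^{(j)}\}$. By (3.2),

$$w(\sigma)\le\bar v(\sigma)\le v(\sigma)+\Gamma.$$

By Fatou's lemma for bounded variables, the resulting reliable method has asymptotic regret at most $\Gamma$ under every $\sigma$. Likewise the estimator $T_n-\Gamma/2$ has asymptotic error at most $\Gamma/2$. This proves (2.3) and the attainment of both infima. ∎

*Proof of the Corollary.* Each of (i), (ii) and (iii) is equivalent to $\Gamma=0$. This follows from Theorem 1 and Proposition 1, after truncating the estimator in (ii).

Assume (R), and let $y$ attain $W(\pi,G)$. We construct, stage by stage, a nonanticipative $z$ on $G$ that agrees with $y$ on the support of $\pi$ and satisfies $z^k(g)\in D_k(g)$ for all $g\in G$.

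Start with $z_0=y_0$. Given a history of length $k$ occurring in $G$, choose a path $g\in G$ extending it, taking $g$ in the support of $\pi$ if possible. If $g$ is in that support, use the decision $y_k$. Otherwise, since $z^{k-1}(g)\in D_{k-1}(g)$, we can choose a decision with $z^k(g)\in D_k(g)$.

For $k<N$, condition (R) gives $z^k(g')\in D_k(g')$ for every other $g'\in G$ with this history. For $k=N$ there is no other such path. Hence $U(\pi,G)=W(\pi,G)$, so $\Delta=0$.

Conversely, suppose (R) fails for $k,\xi,\xi',x$. The set $D_k(\xi')$ is nonempty, compact and convex, and it does not contain $x^k$. There is therefore a linear function $\ell$ with

$$\ell(x^k)<\min\{\ell(z)\mid z\in D_k(\xi')\}.$$

Use $\ell$ as the cost, with $\pi=\delta_\xi$ and $G=\{\xi,\xi'\}$. Then $W(\pi,G)\le\ell(x^k)<U(\pi,G)$, and $\Delta>0$. ∎

In example (1.2), the choice $\pi=\delta_{(0,0)}$, $G=\{(0,0),(0,1)\}$ gives $W=0$ and $U=1$. Proposition 4(i) then yields the assertion made in Section 1.

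## 4. Classes of Distributions

*Proof of Theorem 2.* Assume (C). Enumerate all the closed sets occurring in it, together with their bounds, as $(K_i,b_i)$. Each $K_i$ is compact.

Fix $i\le j$ and $\sigma\in K_i$. Lusin approximation of an optimal solution gives $y\in\mathscr N_c$ with

$$\Phi_\sigma(y)+j\Psi_\sigma(y)<b_i+1/j.\tag{4.1}$$

Since $y$ is continuous, (4.1) persists on a weak neighborhood of $\sigma$. Finitely many functions $y$ therefore serve for all of $K_i$.

Let $Y_j$ contain these functions for all $i\le j$, together with $Y_{j-1}$ and $\tilde x$. For $\sigma\in\mathscr P$ we obtain $w(\sigma)\le b$ for every rational $b>v(\sigma)$. Proposition 2 provides the required method.

For the converse, suppose a reliable method is consistent on $\mathscr P$, and put $c_n(\sigma)=E\,\Phi_\sigma(\hat x_n)$. For rational $b$ and a positive integer $l$, let $K_{b,l}$ be the set of all distributions $\sigma\ll\mu$ with

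$$\|d\sigma/d\mu\|_{\mathscr L^2(\mu)}\le l,\qquad c_n(\sigma)\le b\quad\text{for all }n\ge l.$$

By the continuity of sample averages, the corresponding densities form a weakly compact subset of $\mathscr L^2(\mu)$. Thus $K_{b,l}$ is closed. Reliability and Proposition 1(ii) give $v\le b$ on $K_{b,l}$. Consistency puts every $\sigma\in\mathscr P$ with $v(\sigma)<b$ in one of these sets. Hence (C) holds.

Stability under countable unions is immediate. For $\{\sigma\mid v(\sigma)=\bar v(\sigma)\}$, formula (3.2) shows that we may use the closed sets

$$\{\sigma\mid\Psi_\sigma(y^{(i)})=0,\ \Phi_\sigma(y^{(i)})\le b\},\qquad i=1,2,\dots.$$

This class contains all laminary distributions by [1, Theorem 1].

Next, $v$ is lower semicontinuous in total variation. Indeed, if $\|\sigma_j-\sigma\|\to0$, apply Proposition 1(i) under $\sigma$ to optimal solutions for the $\sigma_j$. If $K$ is compact in total variation, then so is $K\cap\{v\le b\}$, and this set is therefore closed. The Hölder continuous densities form a countable union of such sets $K$, by the Arzelà–Ascoli theorem. ∎

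*Proof of Theorem 3.* Suppose $\bar v_\varphi=v$ on $\mathscr P$. The $\varphi$-continuous recourse functions are separable in the uniform metric. Choose a dense sequence $z^{(1)}=\tilde x,z^{(2)},\dots$. The argument for (3.2) shows that its feasible members have costs with infimum $v(\sigma)$, for each $\sigma\in\mathscr P$.

Call an index $i\le n$ *acceptable* if $z^{(i)}$ satisfies the constraints at all $n$ sample paths. The index $1$ is always acceptable. Let $m_n$ be the least sample mean cost among acceptable indices. The method returns the first acceptable function whose sample mean cost is at most $m_n+\epsilon/2$.

Fix $\sigma\in\mathscr P$. The probability that some acceptable function violates the constraints on a set of measure greater than $3n^{-1}\log n$ is at most $n\cdot n^{-3}$. By Hoeffding's inequality, the sample mean costs converge almost surely to their expectations, uniformly over $i\le n$. Proposition 1(i) therefore gives $\liminf m_n\ge v(\sigma)$ almost surely. Feasible members of the sequence give the reverse bound, so $m_n\to v(\sigma)$.

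Some feasible $z^{(i_*)}$ has cost less than $v(\sigma)+\epsilon/2$. It eventually qualifies, so the returned index is eventually at most $i_*$. Each infeasible function among these finitely many is eventually rejected by a sample path. Almost surely, then, the returned function is eventually feasible and has cost at most $v(\sigma)+\epsilon$. For laminary distributions one may take $\varphi$ constant.

Conversely, suppose $\mathscr P$ is dominated by $\mu$ and exactly learnable. Let $\hat x_n^{(l)}$ be a method for $\epsilon=1/l$. For each $n$, fix a countable algebra generating the Borel sets of the sample space. For each member $F$ of this algebra with $\mu^{\otimes n}(F)>0$, define

$$y_{l,n,F}(\xi)=\frac1{\mu^{\otimes n}(F)}\int_F\hat x_n^{(l)}(S,\xi)\,\mu^{\otimes n}(dS).\tag{4.2}$$

These are countably many recourse functions. Let $\varphi_k$ list the coordinates of their $k$th blocks, rescaled to $[0,1]$. All the functions (4.2) are then $\varphi$-continuous.

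Fix $\sigma\in\mathscr P$, $l$ and $\delta>0$. Let $A$ be the Borel set of samples for which $\hat x_n^{(l)}$ is feasible for $\sigma$ and has cost at most $v(\sigma)+1/l$. For some $n$ we have $\sigma^{\otimes n}(A)>0$, and hence $\mu^{\otimes n}(A)>0$. Approximating $A$ in measure, we find $F$ in the algebra with

$$\mu^{\otimes n}(F)>0,\qquad\mu^{\otimes n}(F\setminus A)\le\delta\,\mu^{\otimes n}(F).$$

By Fubini's theorem and Jensen's inequality, $y=y_{l,n,F}$ satisfies

$$f(\xi,y(\xi))\le B\delta\quad\sigma\text{-almost surely},\qquad\Phi_\sigma(y)\le v(\sigma)+1/l+2B\delta.$$

Repair preserves $\varphi$-continuity. Letting $\delta\to0$ and $l\to\infty$, we obtain $\bar v_\varphi(\sigma)=v(\sigma)$. ∎

The requirements in Theorems 2 and 3 really differ, even in problem (1.2). Let $A$ be an open dense subset of the circle $R/Z$ of measure at most $\frac14$. Let $\eta_t(\xi_1)$ be the distance from $\xi_1-t$ to the complement of $A$. Let $q$ be a Lipschitz probability density on $[0,1]$ vanishing outside $[0,\frac14]$. Define $\sigma_t$ by the density

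$$\eta_t(\xi_1)+(1-\eta_t(\xi_1))\,q(\xi_2).$$

These densities are Lipschitz, so Theorem 2 gives a method consistent under all of them. Also $v(\sigma_t)<\frac12$, and feasibility for $\sigma_t$ requires $x_1\ge1$ almost everywhere on $A+t$.

Suppose the family were exactly learnable. By Theorem 3, a countable set of recourse functions would contain, for every $t$, a feasible function of cost less than $1$. By Baire's theorem, one of them would serve for a set of parameters $t$ dense in some interval. The corresponding open sets $A+t$ cover the circle, because $A$ is open and dense. That function would therefore have $x_1\ge1$ almost everywhere, and cost at least $1$, a contradiction.
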